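# Worst-case stability of solvers for underdetermined nonlinear equations and a randomized Gauss-Newton scheme

Claude

*Autonomous unpublished manuscript*

We study how stably a solution of an underdetermined system $F(x)=b$ can be chosen as $b$ ranges over a Euclidean ball of radius $R$. We assume that the Jacobian is $L$-Lipschitz and that its singular values are at least $\sigma$ on the preimage of the doubled ball. Let $\kappa=LR/\sigma^2$. We prove that the limit of Nesterov's modified Gauss-Newton method is $3e^{4\kappa}/\sigma$-Lipschitz in $b$, and that exponential growth is unavoidable. For large $\kappa$ there are two equations in $O(\kappa^2)$ unknowns for which every choice of solutions has Lipschitz constant at least $e^{c\kappa}/\sigma$. With eight unknowns the lower bound is $e^{c\sqrt\kappa}/\sigma$. In contrast, for $m$ equations and $\kappa\ge1$, a randomized scheme has mean sensitivity $O(\sqrt m\log(2\kappa)/\sigma)$ and still reaches quadratic convergence in $O(\kappa)$ iterations.

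**Keywords:** underdetermined systems, Gauss-Newton method, Lipschitz selections, lower bounds, randomized methods.

**AMS Subject Classification:** 65H10; 49J53; 90C31

## 1 Introduction

**Motivation.** Let $F:\mathbb R^n\to\mathbb R^m$, $m\le n$, and $F(x_0)=0$. Consider the problems

$$F(x)=b,\qquad b\in B=\{b\in\mathbb R^m:\|b\|\le R\}. \tag{1}$$

Suppose that $F'$ is $L$-Lipschitz and that $\sigma_{\min}(F'(x)^*)\ge\sigma$ wherever $\|F(x)\|\le 2R$. Then each of these problems belongs to the class with uniform dual non-degeneracy introduced by Nesterov [1]. His modified Gauss-Newton method reaches its region of quadratic convergence in $O(\kappa)$ iterations, where

$$\kappa=LR/\sigma^2 .$$

Yudin and Gasnikov [2] showed that this order is optimal among methods moving in the span of the observed Jacobian rows.

For $m<n$ the method also makes a choice: its limit is one point of a continuum of solutions. We call a map $S:B\to\mathbb R^n$ with $F(S(b))=b$ a *solver*, and ask the following question.

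*How well conditioned can a solver be, and how far is the Gauss-Newton choice from the best one?*

The problem itself is well conditioned. Integrating $\dot x=F'(x)^+(b'-b)$, we see that the solution set is $1/\sigma$-Lipschitz in the Hausdorff metric. For $m=1$ and for $m=n$, this differential equation also produces a $1/\sigma$-Lipschitz solver. In general the situation is very different.

- The Gauss-Newton solver is $3e^{4\kappa}/\sigma$-Lipschitz (Theorem 2.3).
- For large $\kappa$ there is a system of two equations on which every solver has Lipschitz constant at least $e^{c\kappa}/\sigma$ (Theorem 4.5). This remains true if residuals up to $cR$ are accepted. Thus the worst-case constant over all dimensions is $e^{\Theta(\kappa)}/\sigma$. Eight unknowns suffice for a lower bound $e^{c\sqrt\kappa}/\sigma$.
- A randomized solver achieves $\mathbb E\|S(b)-S(b')\|\le C\sqrt m\log(2\kappa)\|b-b'\|/\sigma$ for $\kappa\ge 1$ (Theorem 5.1). Its realizations have jumps. For $m\ge3$, randomized solvers without jumps are again exponentially unstable in the worst case (Theorem 4.6).

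The closest results we know are local or qualitative. Local selection theorems are treated in [3]. Dewaele and Vannieuwenhoven [4] define a pointwise condition number of an underdetermined problem, which in our setting is at most $1/\sigma$. Theorems of Ehresmann type give global continuous selections by path lifting [5]. In robotics, the failure of the pseudo-inverse rule to be repeatable is classical [6], and global inverses are constructed numerically [7]. We know of no earlier estimate in terms of $\kappa$ for the best possible solver.

Several of our tools are borrowed. Mean sensitivity is the Lipschitz constant under shared randomness of Kumabe and Yoshida [8]. Our randomized scheme uses the hierarchical partitions of Bartal [9] and Charikar et al. [10]. Iterated homeomorphisms were used to force exponential size in a different problem by Hass, Snoeyink and Thurston [11]. Section 4.2 uses the kernel of Faraut and Harzallah [12], dimension reduction by chaining as in [13], and the regularization of Lasry and Lions [14].

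**Contents.** Section 2 bounds the sensitivity of the modified Gauss-Newton method. Section 3 reduces the lower bounds to the construction of one scalar function. Section 4 gives two such constructions. Section 5 presents the randomized scheme. In Section 6 we derive a lower bound on the number of iterations and list open questions.

**Notation.** All norms are Euclidean, and $\mathbb C$ is identified with $\mathbb R^2$. For a surjective matrix $J$ we write $J^+=J^*(JJ^*)^{-1}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. An *$\epsilon$-solver* is any map $S:B\to\mathbb R^n$ with $\|F(S(b))-b\|\le\epsilon R$ on $B$. The *mean sensitivity* of a random map $S$ is the least $\Lambda$ such that $\mathbb E\|S(b)-S(b')\|\le\Lambda\|b-b'\|$ for all $b,b'\in B$.

## 2 Sensitivity of the modified Gauss-Newton process

We work with the following class of systems.

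**Assumption 2.1** *We have $F(x_0)=0$, the Jacobian $F'$ is $L$-Lipschitz on $\mathbb R^n$, and $\sigma_{\min}(F'(x)^*)\ge\sigma>0$ whenever $\|F(x)\|\le2R$.*

The method of [1] with fixed parameter $L$ is

$$x_{k+1}=x_k+h_k,\qquad h_k=\arg\min_h\Big[\|F(x_k)-b+F'(x_k)h\|+\tfrac L2\|h\|^2\Big]. \tag{2}$$

Put $R_k=\|F(x_k)-b\|$, and suppose that $\sigma_{\min}(F'(x)^*)\ge\sigma$ whenever $\|F(x)-b\|\le R_0$. For $b\in B$ this follows from Assumption 2.1. By Lemmas 2.2, 2.3, 4.3 and Theorem 4.4 of [1],

$$R_k-R_{k+1}\ge\tfrac L2\|h_k\|^2,\qquad \|h_k\|\le\frac{R_k}{\sigma},\qquad R_k-R_{k+1}\ge\min\Big\{\frac{\sigma^2}{2L},\frac{R_k}2\Big\}. \tag{3}$$

Moreover, $R_{k+1}\le\frac{L}{2\sigma^2}R_k^2$ once $R_k\le\sigma^2/L$. For either value of the minimum in (3) we get $\|h_k\|\le\frac2\sigma(R_k-R_{k+1})$. Hence the iterates converge to a solution $x_*(b)$, and

$$\sum_{k\ge0}\|h_k\|\le 2R_0/\sigma. \tag{4}$$

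We first compare two steps.

**LEMMA 2.2** *Let $h,h'$ be the steps (2) for the data $(x,b)$ and $(x',b')$, with $\|F(x)\|,\|F(x')\|\le2R$. Put $d=x'-x$, $d_+=d+h'-h$ and $p=F'(x)^+(b'-b)$. Then*

$$\|d_+-p\|\le\|d-p\|+\frac L\sigma\|d\|\Big(2\|h'\|+\tfrac12\|d\|\Big).$$

*Proof* Let $J=F'(x)$ and $J'=F'(x')$. By optimality, $Lh=-J^*s$ and $Lh'=-J'^*s'$, where $s,s'$ are subgradients of the norm at the two linearized residuals. In particular, $\|s'\|\le L\|h'\|/\sigma$.

The difference of the linearized residuals is $J(d_+-p+w_1)$, and $J^*(s'-s)=L(d-d_++w_2)$, where

$$w_1=J^+\big[F(x')-F(x)-Jd+(J'-J)h'\big],\qquad w_2=-\tfrac1L(J'-J)^*s'.$$

We have $\|w_1\|\le\frac L\sigma\|d\|(\|h'\|+\frac12\|d\|)$ and $\|w_2\|\le\frac L\sigma\|d\|\|h'\|$. Monotonicity of the subdifferential gives

$$\langle d-d_++w_2,\ d_+-p+w_1\rangle\ge0 .$$

So $d_+-p$ lies in the ball whose diameter is the segment from $-w_1$ to $d-p+w_2$. Its norm is therefore at most $\|d-p+w_2\|+\|w_1\|$. □

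**THEOREM 2.3** *Under Assumption 2.1, the solver $b\mapsto x_*(b)$ is Lipschitz on $B$ with constant $3e^{4\kappa}/\sigma$.*

*Proof* For surjective matrices $J$ and $\tilde J$,

$$\tilde J^+-J^+=-\tilde J^+(\tilde J-J)J^++(I-\tilde J^+\tilde J)(\tilde J-J)^*(JJ^*)^{-1}.$$

Thus $J_k=F'(x_k)$ satisfies $\|J_{k+1}^+-J_k^+\|\le2L\|h_k\|/\sigma^2$.

Let $x_k',h_k'$ correspond to $b'\in B$, and put

$$d_k=x_k'-x_k,\qquad \Delta=\|b'-b\|/\sigma,\qquad a_k=\|d_k-J_k^+(b'-b)\|+2\Delta .$$

Then $a_0\le3\Delta$ and $\|d_k\|\le a_k-\Delta$. By Lemma 2.2,

$$a_{k+1}\le a_k+\frac L\sigma\|d_k\|\Big(2\|h_k'\|+\tfrac12\|d_k\|\Big)+\frac{2L}\sigma\|h_k\|\Delta .$$

Fix $b$ and $k$, and let $b'\to b$. By induction $a_k=O(\Delta)$, so $h_k'-h_k=d_{k+1}-d_k=O(\Delta)$. Consequently,

$$a_{k+1}\le\Big(1+\frac{2L}{\sigma}\|h_k\|\Big)a_k+O(\Delta^2).$$

In view of (4), $\limsup_{b'\to b}\|d_k\|/\Delta\le3e^{4\kappa}$. This holds at every point of the convex set $B$, so $x_k(\cdot)$ is $3e^{4\kappa}/\sigma$-Lipschitz. It remains to let $k\to\infty$. □

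## 3 A sufficient condition for instability

Our hard systems are built from scalar functions with a planar parameter $\eta$. Their level sets move slowly with $\eta$, but a contractible loop that stays near the zero set while $\eta$ goes around a large circle must be very long.

**Definition 3.1** *A function $f(z,\eta)$ on $\mathbb R^p\times\mathbb C$ is a* trap *of size $N\ge1$ and order $\nu\in\{1,2\}$ if the following conditions hold, with constants independent of $N$. Here $Z=\{|f|\le1,\ |\eta|\le3N\}$.*

1. *$|f|\le C$, $\|\nabla f\|\le C$, $\nabla f$ is $C$-Lipschitz, and $f(z_0,0)=0$ for some $z_0$.*
2. *On $Z$ we have $1/N+|\nabla_\eta f|\le C\|\nabla_zf\|$.*
3. *Let $10\le r\le N$. If a closed curve is contractible in $Z$, satisfies $|\eta|\equiv r$, and $\eta$ has non-zero winding number along it, then its length is at least $c\exp(r^\nu/3)$.*

A trap gives a system of three equations,

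$$\Phi(z,\eta)=\big(f(z,\eta),\ \eta/N\big). \tag{5}$$

On $Z$ its Jacobian has a right inverse of norm at most $CN$. Indeed, to produce the increment $(\dot t,\dot y)$, take $\dot\eta=N\dot y$ and correct $f$ by a move along $\nabla_zf$. Condition 2 bounds this move by $CN(|\dot t|+|\dot y|)$.

To pass to two equations, we compose $\Phi$ with a fixed map $\Pi:\mathbb R\times\mathbb C\to\mathbb C$:

$$\Pi(t,y)=t+i(|q|^2-1)+\alpha(q-1),\qquad q=y+e^{i\omega t},\quad \alpha=\tfrac1{20},\quad\omega=30\pi .$$

On $U=\{|\Pi|\le\frac12\}$ we have $\frac12\le|q|\le\frac32$, $|t|\le1$ and $|y|\le\frac52$. In the coordinates $(t,q)$ we have $\partial_t\Pi=1$ and $\nabla_q\operatorname{Im}\Pi=2q+i\alpha\ne0$. Hence $\Pi$ is a submersion on the compact set $U$.

A point of $U$ is determined by $\Pi$ and $\theta=\arg q$. Indeed, $|q|$ is the only positive root of $\varrho^2+\alpha\varrho\sin\theta=1+\operatorname{Im}\Pi$, and then $\operatorname{Re}\Pi$ gives $t$.

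Let $D=\{b\in\mathbb C:|b|\le\frac14\}$.

**LEMMA 3.2** *There is $\epsilon_0\in(0,\frac1{100})$ with the following property. If $(t,y):D\to\mathbb R\times\mathbb C$ is continuous and $|\Pi(t(b),y(b))-b|\le\epsilon_0$ on $D$, then $y$ has a zero.*

*Proof* Consider the curve

$$\gamma(s)=\Pi(s,0)=s+\alpha(e^{i\omega s}-1),\qquad s\in I=[-0.01,\,0.11].$$

It satisfies $|\gamma|\le0.21$. It passes through $0$ at $s=0$ and at $s=0.1$, with the independent velocities $1\pm\frac{3\pi}2i$.

A transversal crossing is stable. So we can choose intervals $I_0,I_1$ of length at most $0.02$, centered at these two parameters, and $\epsilon_0$ with the following property. If two paths $(b,s)$ satisfy $|b-\gamma(s)|\le3\epsilon_0$, and $s$ crosses $I_0$ along the first and $I_1$ along the second, then they have a common value of $b$.

Suppose that $y$ has no zero. After uniform approximation we may assume that $(t,y)$ is smooth, $y$ has no zero, and $P(b)=\Pi(t(b),y(b))$ is within $2\epsilon_0$ of $b$. Then $(t,y)$ takes values in $U$, so $q$ has a continuous argument $\theta(b)$ on $D$.

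Let $a$, $|a|\le\epsilon_0$, be a regular value of $(b,s)\mapsto P(b)-\gamma(s)$ and of its restrictions to the two ends of $I$. Its preimage is a compact one-dimensional manifold on which $|b-\gamma(s)|\le3\epsilon_0$. In particular, it avoids $\partial D\times I$. Since $P$ has degree one, the preimage has an odd number of points over each end of $I$. Thus it contains an arc joining the two ends.

By the choice of $\epsilon_0$, this arc contains two points $(b,s_0)$ and $(b,s_1)$ with the same $b$ and with $s_j\in I_j$. Since $\omega(s_1-s_0)>2\pi$, the function $\theta(b)-\omega s$ takes a value in $2\pi\mathbb Z$ on the arc.

Let $a\to0$ along regular values. By compactness we find $(b,s)$ with $P(b)=\Pi(s,0)$ and $\theta(b)\equiv\omega s \pmod{2\pi}$. Hence $(t(b),y(b))=(s,0)$, a contradiction. □

Fix a smooth map $\tau:\mathbb C\to\mathbb C$, bounded together with its first two derivatives, such that $\tau(y)=y$ for $|y|\le3$ and $|\tau(y)|\ge3$ elsewhere.

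**LEMMA 3.3** *Let $f$ be a trap of size $N\ge C$ and order $\nu$. Then*

$$F(z,\eta)=\Pi\big(f(z,\eta),\tau(\eta/N)\big)$$

*satisfies Assumption 2.1 with $L=C$, $R=\frac14$ and $\sigma=c/N$. For every $\epsilon_0$-solver $S$ there are $b,b'\in D$ with*

$$|b-b'|\le\exp(-cN^\nu),\qquad\|S(b)-S(b')\|\ge c .$$

*Proof* By condition 1, $F'$ is $C$-Lipschitz and $F(z_0,0)=0$. If $|F|\le\frac12$, then $(z,\eta)\in Z$, and $F=\Pi\circ\Phi$ near this point. So $F'$ has a right inverse of norm at most $CN$ there.

Choose $c_0>0$ with $Lc_0^2\le\epsilon_0/4$. Suppose that, for some $h\le\epsilon_0/4$, we have $\|S(b)-S(b')\|\le c_0$ whenever $|b-b'|\le h$. We shall bound $h$ from above.

Take a smooth partition of unity $\{\lambda_j\}$ on $D$ such that $\lambda_j$ is supported within $h/2$ of a point $b_j\in D$ and $\sum_j\|\nabla\lambda_j\|\le C/h$. The smooth map $\tilde S=\sum_j\lambda_jS(b_j)$ has Lipschitz constant at most $\Lambda=C/h$. By Taylor's formula, $F(\tilde S(b))$ is within $Lc_0^2/2$ of $\sum_j\lambda_j(b)F(S(b_j))$. Therefore

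$$|F(\tilde S(b))-b|\le\tfrac18\epsilon_0+\tfrac14\epsilon_0+\tfrac12h\le\tfrac12\epsilon_0 .$$

In particular, $\tilde S(D)\subset Z$. Write $(t(b),y(b))=\Phi(\tilde S(b))$.

Fix an absolute constant $r_0\le1$ so small that a change of $y$ by $2r_0$ at a point of $U$ changes $\Pi$ by at most $\epsilon_0/2$. By the coarea formula and Sard's theorem, some $r\in[r_0/2,r_0]$ is a regular value of $|y|$ on $D$ and on $\partial D$, and its level set has length at most $C\Lambda$. This set is a finite union of arcs and closed curves.

We claim that $y$ has non-zero winding number on one of these closed curves. Otherwise $y=re^{i\varphi}$ on the level set, with a continuous real function $\varphi$. Extend $\varphi$ continuously to $D$, and replace $y$ by $re^{i\varphi}$ on $\{|y|\le r\}$. The new function is continuous, has no zero, and differs from $y$ by at most $2r_0$. This contradicts Lemma 3.2.

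The image of that closed curve under $\tilde S$ is contractible in $Z$, satisfies $|\eta|\equiv rN$, and has length at most $C\Lambda^2$. Condition 3 gives

$$C/h^2\ge c\exp\big((r_0N/2)^\nu/3\big).$$

For large $N$ this fails at $h=\exp(-cN^\nu)$ with a suitable $c$. □

## 4 Lower bounds

Throughout this section, $\chi$ is a smooth non-decreasing function with $\chi(t)=t$ for $t\le1$, which is constant for $t\ge2$.

### 4.1 A trap in fixed dimension

**LEMMA 4.1** *There is a function on $\mathbb C^3\times\mathbb C$ which is a trap of order $1$ and of every size $N$.*

*Proof* Let $a:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-\frac32,\frac32)$. For complex numbers $w_0,w_1$ of modulus one, put

$$w_2=w_0w_1\,\eta/|\eta|,\qquad w_{j+1}=w_jw_{j-1}\quad(j\ge2).$$

Let $\mathbf e_0,\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb C^3$, and define

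$$M_\eta=\Big\{\sum_{j\ge0}a(|\eta|-j)\,w_j\,\mathbf e_{j\bmod3}\ :\ |w_0|=|w_1|=1\Big\}.$$

For $|\eta|\le\frac12$ the sum is just $(w_0,w_1,0)$. In general, at most three consecutive terms are non-zero. For $j\le|\eta|\le j+1$, two of the coordinates equal $w_j$ and $w_{j+1}$, and they determine $w_0,w_1$ smoothly. So $M_\eta$ is a smooth family of embedded tori.

For $|\eta|\ge2$, the torus depends only on $|\eta|$, with period $3$. By compactness, there is $\beta\in(0,\frac14)$ such that, whenever $\operatorname{dist}(z,M_\eta)<2\beta$, the nearest point is unique and smooth in $(z,\eta)$, and $\phi=\operatorname{dist}^2(z,M_\eta)$ has uniformly bounded first and second derivatives. Put

$$f=16\chi(\phi/\beta^2)-8 .$$

Condition 1 is clear. On $Z$ we have $\frac7{16}\le\phi/\beta^2\le\frac9{16}$. Since $\|\nabla_z\phi\|=2\sqrt\phi$, condition 2 follows.

The nearest point defines continuous functions $w_0,w_1$ on $Z$. Along a curve as in condition 3, let $W_j$ be the winding number of $w_j$. Contractibility gives $W_0=W_1=0$. Hence $W_2\ne0$, and $W_{j+1}=W_j+W_{j-1}$ for $j\ge2$. Thus $|W_j|\ge(3/2)^{j-3}$.

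For $j=\lfloor r\rfloor$, one coordinate of $z$ stays within $\frac14$ of $w_j$. Its path, and so the curve, has length at least $|W_j|\ge ce^{r/3}$. □

### 4.2 A trap of order two

We identify the hyperbolic plane with $\mathbb C$ through the coordinates $v=te^{i\varphi}$ and the metric $dt^2+\sinh^2t\,d\varphi^2$. Its distance $\rho$ satisfies

$$\cosh\rho(v,v')=\cosh(t-t')+2\sinh t\,\sinh t'\,\sin^2\tfrac{\varphi-\varphi'}2 . \tag{6}$$

All geodesics $v(s)$ below have unit hyperbolic speed, and dots denote derivatives in $s$. If $v(s')$ is the point of a complete geodesic nearest to $v'$, then

$$\cosh\rho(v(s),v')=\cosh\rho(v(s'),v')\,\cosh(s-s'). \tag{7}$$

The geodesic equations give

$$\ddot v=e^{i\varphi}\big[(\sinh t\cosh t-t)\dot\varphi^2+2i(1-t\coth t)\dot t\dot\varphi\big].$$

Since $\dot t^2+\sinh^2t\,\dot\varphi^2=1$, each of the two terms has modulus at most one. Hence

$$|\dot v|\le1,\qquad|\ddot v|\le2 . \tag{8}$$

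From now on $\beta=10^{-2}$, $\delta=10^{-5}$, $T=34N^2$, and $\mathcal K=\{|v|\le T\}$. The disc $\mathcal K$ is geodesically convex.

**LEMMA 4.2** *There is a smooth map $\Psi:\mathcal K\to\mathbb R^p$, with $p\le CT^2$ and $\Psi(0)=0$, such that for all geodesics $v(s)$ in $\mathcal K$ and all $v'\in\mathcal K$,*

$$\|\dot\Psi\|\le2,\qquad\big|\langle\Psi(v(s))-\Psi(v'),\dot\Psi\rangle-\tanh(s-s')\big|\le\delta . \tag{9}$$

*Here $\dot\Psi=\frac d{ds}\Psi(v(s))$, and $s'$ is as in (7). Moreover,*

$$\rho(v,v')-2\le\|\Psi(v)-\Psi(v')\|^2\le3\rho(v,v'). \tag{10}$$

*Proof* Let $\hat v=(\tanh|v|)\,v/|v|\in\mathbb R^2$ be the Klein coordinate. Define the Hilbert-space-valued map $\Psi_0(v)=(j^{-1/2}\hat v^{\otimes j})_{j\ge1}$. Then $\langle\Psi_0(v),\Psi_0(v')\rangle=-\ln(1-\langle\hat v,\hat v'\rangle)$, and therefore

$$\|\Psi_0(v)-\Psi_0(v')\|^2=2\ln\frac{1-\langle\hat v,\hat v'\rangle}{\sqrt{(1-|\hat v|^2)(1-|\hat v'|^2)}}=2\ln\cosh\rho(v,v').$$

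So $\|\dot\Psi_0\|=1$ and $\|\Psi_0\|^2\le2T$ on $\mathcal K$. By (7), $\Psi_0$ satisfies (9) with $\delta=0$.

Let $\mathcal A$ consist of all vectors $\Psi_0(v)/\sqrt{2T}$ and all velocities $\dot\Psi_0$ at points of $\mathcal K$. This is a compact subset of the unit ball. Since $1-|\hat v|\ge e^{-2T}$, the first two derivatives of the series are at most $e^{CT}$. Hence $\mathcal A$ has an $h$-net with at most $(e^{CT}/h)^3$ points for each $h\le1$.

Put $\epsilon=\delta/(2\sqrt{2T})$. It suffices to find a linear map $\Gamma$ into $\mathbb R^p$ that changes inner products on $\mathcal A$ by at most $\epsilon$; then $\Psi=\Gamma\Psi_0$ satisfies (9). Up to an arbitrarily small error, we may first project onto a finite-dimensional subspace.

Take nets $\mathcal A_j$ of mesh $c2^{-j}\epsilon$, so that $\ln|\mathcal A_j|\le C(T+j)$. Let $\Gamma$ have $p=\lceil CT/\epsilon^2\rceil$ rows with independent $N(0,1/p)$ entries. For a unit vector $w$,

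$$\Pr\{|\|\Gamma w\|-1|>h\}\le2e^{-cph^2}.$$

By the union bound, with positive probability $\Gamma$ changes inner products on $\mathcal A_0$ by at most $\epsilon/2$ and, for all $j$, stretches differences between points of $\mathcal A_j$ and $\mathcal A_{j+1}$ by a factor of at most $j+2$. Summing along the chain of nearest net points gives the claim.

Finally, integration of (9) along the geodesic from $v'$ to $v$ gives $\big|\frac12\|\Psi(v)-\Psi(v')\|^2-\ln\cosh\rho\big|\le\delta\rho$. This implies (10). □

For $u=(x,\vartheta,\eta)\in\mathbb R^p\times\mathbb R\times\mathbb C$, define $\mu=(1+|\eta|^2)^{-1/2}$, $\xi=\mu e^{i\vartheta}\eta$, and

$$\phi_v(u)=\|x-\mu\Psi(v)\|^2+|\xi-\mu^2v|^2,\qquad\phi(u)=\min_{v\in\mathcal K}\phi_v(u).$$

The next lemma is the main step. It shows that even non-unique minimizers create no critical points in a fixed range of values of $\phi$.

**LEMMA 4.3** *Let $|\eta|\le4N$ and $\beta^2/4\le\phi(u)\le\beta^2$. Let $g=\sum_j\lambda_j\nabla\phi_{v_j}(u)$ be a finite convex combination in which every $v_j$ is a minimizer. Then $\|(g_x,g_\vartheta)\|\ge2\delta\mu$.*

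*Proof* We have $|\xi-\mu^2v_j|\le\beta$, so $|v_j|\le(1+\beta)/\mu^2<T$. Assume that $\|g_x\|<2\delta\mu$, that is,

$$\Big\|x/\mu-\sum_j\lambda_j\Psi(v_j)\Big\|<\delta . \tag{11}$$

Along a geodesic $v(s)$, put

$$G(s)=\langle\Psi(v(s))-x/\mu,\dot\Psi\rangle,\qquad H(s)=\langle\xi-\mu^2v(s),\dot v\rangle .$$

Then $\frac d{ds}\phi_{v(s)}=2\mu^2(G-H)$. So $G=H$ at each $v_j$, for every direction of the geodesic.

Let $\Delta$ be the hyperbolic diameter of the set $\{v_j\}$. We first show that $\Delta\le7\delta$. If $\Delta>0$, join a diametral pair by a geodesic $v(s)$, $0\le s\le\Delta$. By (7), the parameter $s_j$ of the projection of $v_j$ satisfies $|s_j|\le\Delta$ and $|\Delta-s_j|\le\Delta$. Thus $s_j\in[0,\Delta]$, and (9), (11) give

$$G(\Delta)-G(0)\ge\sum_j\lambda_j\big[\tanh(\Delta-s_j)+\tanh s_j\big]-6\delta\ge\tanh\Delta-6\delta .$$

On the other hand, $H(\Delta)-H(0)\le2\beta$. Hence $\Delta\le3\beta$. Now (8) yields

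$$\dot H=-\mu^2|\dot v|^2+\langle\xi-\mu^2v,\ddot v\rangle\le2(\beta+\Delta)\le8\beta .$$

So $0.99\Delta\le\tanh\Delta\le6\delta+8\beta\Delta$, which gives $\Delta\le7\delta$.

Let $v=v_1$ and $\zeta=\xi-\mu^2v$. By (11), $\|x/\mu-\Psi(v)\|\le15\delta=0.015\beta$. Since $\phi\ge\beta^2/4$, we get $|\zeta|\ge0.49\beta$. Also, $G=H$ implies

$$|\langle\zeta,\dot v\rangle|\le0.03\beta\quad\text{for every hyperbolic unit vector }\dot v\text{ at }v. \tag{12}$$

If $|v|\le2$, all these vectors have Euclidean length at least $2/\sinh2>\frac12$, and (12) is impossible. So $|v|>2$. The radial unit vector has Euclidean length one, so by (12) the component of $\zeta$ orthogonal to $v$ has modulus at least $0.48\beta$. Further,

$$\mu^2|v|\ge\max\big\{2\mu^2,\ \sqrt{1-\mu^2}-\beta\big\}\ge\tfrac12 .$$

Finally, $g_\vartheta=2\sum_j\lambda_j\langle\xi-\mu^2v_j,i\xi\rangle$ and $\langle\zeta,i\xi\rangle=\mu^2\langle\zeta,iv\rangle$. Since $|v_j-v|\le\Delta$, we obtain $|g_\vartheta|\ge2(0.24\beta-7\delta)>2\delta\mu$. □

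**LEMMA 4.4** *For every $N\ge1$ there is a trap of size $N$ and order $2$ in at most $CN^4$ variables.*

*Proof* We take $z=(x,\vartheta)$. On the set $\{\phi_v\le2\beta^2\}$ we have $\mu^2|v|\le2$, and then $\mu^2\|\Psi(v)\|^2\le6$ by (10). Also, $|\nabla\mu|\le\mu^2$ and $\|\nabla^2\mu\|\le2\mu^3$. Therefore, on this set, the first and second derivatives of $\phi_v$ in $u$ are bounded by an absolute constant, and

$$|\nabla_\eta\phi_v|\le C\mu . \tag{13}$$

So the functions $\psi_v=16\chi(\phi_v/\beta^2)-8$ and their first two derivatives are bounded everywhere by an absolute constant $C_0\ge1$. Put $\psi=\min_{v\in\mathcal K}\psi_v$, $\lambda=1/(2C_0^2)$, and

$$f(u)=\max_{u'}\Big[\psi(u')-\frac1{2\lambda}\|u'-u\|^2\Big].$$

The function $\psi-\frac{C_0}2\|\cdot\|^2$ is concave and $\lambda C_0\le\frac12$. Hence the maximizer $u'$ is unique and $2$-Lipschitz in $u$. By the optimality condition and Danskin's formula,

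$$\nabla f(u)=\frac{u'-u}\lambda\in\operatorname{conv}\{\nabla\psi_v(u'):\psi_v(u')=\psi(u')\}. \tag{14}$$

It follows that $\|u'-u\|\le\frac12$, and that $\psi(u)$ and $\psi(u')$ are both within $\frac14$ of $f(u)$. For $\eta=0$, the function $f$ is negative at $x=0$ and positive for large $\|x\|$. This proves condition 1.

Let $u\in Z$. Then $\phi(u)$ and $\phi(u')$ lie in $(\beta^2/4,\beta^2)$, and Lemma 4.3 applies at $u'$. Together with (13) and (14), it gives

$$\|\nabla_zf(u)\|\ge c\mu(u'),\qquad|\nabla_\eta f(u)|\le C\mu(u').$$

Since $\mu(u')\ge1/(5N)$, condition 2 follows.

Consider a curve as in condition 3, and put $E=\mu^{-2}=1+r^2\ge101$. At each of its points choose a minimizer $v$. Then $\|x-\mu\Psi(v)\|\le\beta$ and $|\xi-\mu^2v|\le\beta$. So $|v|\ge0.98E$, and the angle between $v$ and $\xi$ is below $0.02$.

If two points of the curve are at distance at most $\beta$, their minimizers satisfy $\mu\|\Psi(v)-\Psi(v')\|\le3\beta$. By (10), $\rho(v,v')\le2+9\beta^2E\le0.03E$. By (6), the angle between $v$ and $v'$ is then at most $e^{-E/2}$.

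The coordinate $\vartheta$ is real, so $\xi$ has the same winding number as $\eta$. Thus $\xi$ takes two opposite values on the curve, and the corresponding minimizers make an angle greater than $3$. Any division of the curve into arcs of length at most $\beta$ therefore has at least $3e^{E/2}$ arcs. Its length is at least $\beta e^{r^2/2}$. □

### 4.3 Instability theorems

**THEOREM 4.5** *There are absolute constants $c,C>0$ with the following property. For all $m\ge2$ and all $L,\sigma,R>0$ with $\kappa\ge C$, there is a system satisfying Assumption 2.1, with $n\le C\kappa^2+m$, such that every $c$-solver $S$ has two right-hand sides $b,b'\in B$ with*

$$\|b-b'\|\le Re^{-c\kappa},\qquad\|S(b)-S(b')\|\ge c\sqrt{R/L}.$$

*The Lipschitz constant of $S$ is at least $e^{c\kappa}/\sigma$. There is also a system with $n=m+6$ for which both statements hold with $e^{c\sqrt\kappa}$ in place of $e^{c\kappa}$.*

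*Proof* Let $m=2$. Lemmas 3.3, 4.1 and 4.4 give systems $F_1$ with parameters $L_1$, $\sigma_1=c_1/N$ and $R_1=\frac14$, where $L_1,c_1$ are absolute constants. Take $N=2c_1\sqrt{\kappa/L_1}$ and

$$F(x)=4R\,F_1(x/s),\qquad s=\sqrt{4RL_1/L}.$$

This map has the parameters $L,\sigma,R$, and Lemma 3.3 supplies $b$ and $b'$. Since $\sqrt{LR}=\sigma\sqrt\kappa$, the Lipschitz constant of $S$ is at least $c\exp(c\kappa^{\nu/2})/(\sigma\sqrt\kappa)$. For large $\kappa$ we absorb the extra factor by decreasing $c$.

For $m>2$, append the equations $\sigma\tilde x=\tilde b$ in $m-2$ new unknowns, and restrict $S$ to $\tilde b=0$. □

Note that Theorem 4.5 assumes neither continuity nor computability of $S$. Randomization does not help either, as long as continuity is kept.

**THEOREM 4.6** *For $m\ge3$ and $\kappa\ge C$ there is a system satisfying Assumption 2.1 for which every random solver with almost surely continuous realizations has mean sensitivity at least $e^{c\kappa}/\sigma$.*

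*Proof* Take the system (5) with the trap of Lemma 4.4. It satisfies Assumption 2.1 with $L=C$, $\sigma=c/N$ and $R=\frac12$. A continuous solver maps the circle $b=(0,\frac12e^{i\theta})$ to a curve as in condition 3, with $r=N/2$. So this curve has length at least $c\exp(N^2/12)$.

If the mean sensitivity is $\Lambda$, then every inscribed polygon with prescribed values of $\theta$ has expected length at most $\pi\Lambda$. By monotone convergence, so does the curve. Rescale and append equations as in the previous proof. □

## 5 Randomized Gauss-Newton process

Let $\kappa\ge1$, $K=\lceil\log_2\kappa\rceil+2$, and $r_j=2^{-j-1}R$. We use random roundings $Q_1,\dots,Q_K:B\to B$ such that, for all $b,b'\in B$,

$$\|Q_j(b)-b\|\le r_j,\qquad\Pr\{Q_j(b)\ne Q_j(b')\}\le A\,\|b-b'\|/r_j . \tag{15}$$

The value $A=\sqrt m$ is attained by the construction of [10]. Draw a sequence of independent uniform points of $2B$, take the first one within $r_j$ of $b$, and project it onto $B$. The results for $b$ and $b'$ can differ only if the first point in the union of the two balls of radius $r_j$ lies in their symmetric difference. So (15) holds with $A=2V_{m-1}/V_m\le\sqrt m$, where $V_m$ is the volume of the unit ball of $\mathbb R^m$.

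> **Randomized Gauss-Newton method** (16)
>
> **Initialization:** Draw $Q_1,\dots,Q_K$ once, for use with all right-hand sides. Set $u_0=x_0$.
>
> **Stage $j$, $1\le j\le K$:** Run (2) from $u_{j-1}$ with right-hand side $Q_j(b)$. Let $u_j$ be the first iterate with $\|F(u_j)-Q_j(b)\|\le r_j$.
>
> **Final stage:** Run (2) from $u_K$ with right-hand side $b$. Its limit is $S(b)$.

**THEOREM 5.1** *Let Assumption 2.1 hold and $\kappa\ge1$. Every realization of (16) is a solver. Stages $1,\dots,K$ take at most $5\kappa+3K$ iterations in total, and the final stage starts in the region of quadratic convergence. For all $b,b'\in B$,*

$$\mathbb E\|S(b)-S(b')\|\le\frac{9+40AK}{\sigma}\,\|b-b'\| .$$

*Proof* Stage 1 starts with residual at most $R=4r_1$. Since $\|F(u_j)-b\|\le2r_j$, stage $j\ge2$ starts with residual at most $5r_j\le\frac58R$. The final stage starts with residual at most $2r_K\le\min\{R/4,\sigma^2/(4L)\}$. All right-hand sides lie in $B$, so all the level sets involved lie in $\{\|F\|\le2R\}$, and (3), (4) apply.

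By (3), stage $j$ has at most $10Lr_j/\sigma^2$ steps that decrease the residual by at least $\sigma^2/(2L)$. Each other step at least halves it, so there are at most three of those. Summation gives the iteration bound.

By (4), for $1\le j\le K$,

$$\|S(b)-u_{j-1}\|\le\frac1\sigma\Big(10\sum_{i=j}^Kr_i+4r_K\Big)\le\frac{20r_j}\sigma .$$

Suppose that $j$ is the first index with $Q_j(b)\ne Q_j(b')$. Then the two runs share $u_{j-1}$, so their outputs differ by at most $40r_j/\sigma$. By (15), this event contributes at most $40A\|b-b'\|/\sigma$ to the expectation.

If there is no such index, the runs share $u_K$, and both $b$ and $b'$ are within $2r_K$ of $F(u_K)$. Since $\|F(u_K)\|+4r_K\le R+5r_K\le2R$, Theorem 2.3 applies to $F-F(u_K)$ with radius $2r_K$. The corresponding value of $\kappa$ is at most $\frac14$. So the outputs differ by at most $3e\|b-b'\|/\sigma\le9\|b-b'\|/\sigma$. □

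## 6 Discussion

### 6.1 Comparison with oracle lower bounds

The bound of [2] rests on hiding information about $F$. Theorem 4.5 gives a different reason for a large number of iterations, which persists when $F$ is completely known. Consider any scheme $x_{k+1}=G_k(x_k,b)$, started at a fixed point, such that

$$\|G_k(x,b)-G_k(x',b')\|\le\Lambda\big(\|x-x'\|+\|b-b'\|/\sigma\big),\qquad\Lambda\ge2 .$$

The maps $G_k$ may be designed for the given $F$ at unlimited cost. They may, for example, use higher derivatives or be layers of a trained network.

**COROLLARY 6.1** *For the first system of Theorem 4.5, such a scheme needs at least $c\kappa/\ln\Lambda$ iterations to make the residual at most $cR$ for all $b\in B$.*

*Proof* After $k$ iterations, the output is $2\Lambda^k/\sigma$-Lipschitz in $b$. □

### 6.2 Implementation issues and open questions

The rounding with $A=\sqrt m$ does not evaluate $F$, but its direct implementation takes time exponential in $m$. One can instead round $b$ to the center of its cell in a randomly shifted cubic grid of side $2r_j/\sqrt m$, and then project onto $B$. This costs $O(m)$ operations and satisfies (15) with $A=m/2$. The subproblems of (16) are those of the original method (2).

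Three questions remain open.

- In fixed dimension, our lower and upper bounds are $e^{c\sqrt\kappa}/\sigma$ and $3e^{4\kappa}/\sigma$. We do not know the correct power of $\kappa$ in the exponent.
- Our hard systems are non-degenerate on the relevant level sets, as required in [1], but not on all of $\mathbb R^n$. We do not know whether the lower bounds survive under global non-degeneracy.
- We have not proved that the factor $\sqrt m\log(2\kappa)$ in Theorem 5.1 is optimal.

## References

[1] Nesterov, Yu., 2007, Modified Gauss-Newton scheme with worst-case guarantees for global performance. *Optimization Methods and Software*, 22, 469–483. Statements are numbered as in the version of November 2005.

[2] Yudin, N. and Gasnikov, A., 2026, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355.

[3] Dontchev, A.L. and Rockafellar, R.T., 2014, *Implicit Functions and Solution Mappings* (New York: Springer), 2nd edition.

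[4] Dewaele, N. and Vannieuwenhoven, N., 2023, Which constraints of a numerical problem cause ill-conditioning? arXiv:2305.11547.

[5] Gutú, O. and Jaramillo, J.A., 2004, Fibrations on Banach manifolds. *Pacific Journal of Mathematics*, 215(2).

[6] Shamir, T. and Yomdin, Y., 1988, Repeatability of redundant manipulators: mathematical solution of the problem. *IEEE Transactions on Automatic Control*, 33, 1004–1009.

[7] Hauser, K., 2016, Continuous pseudoinversion of a multivariate function: application to global redundancy resolution. *Workshop on the Algorithmic Foundations of Robotics*.

[8] Kumabe, S. and Yoshida, Y., 2023, Lipschitz continuous algorithms for graph problems. arXiv:2211.04674.

[9] Bartal, Y., 1996, Probabilistic approximation of metric spaces and its algorithmic applications. *Proceedings of the 37th FOCS*, 184–193.

[10] Charikar, M., Chekuri, C., Goel, A., Guha, S. and Plotkin, S., 1998, Approximating a finite metric by a small number of tree metrics. *Proceedings of the 39th FOCS*, 379–388.

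[11] Hass, J., Snoeyink, J. and Thurston, W.P., 2003, The size of spanning disks for polygonal curves. *Discrete and Computational Geometry*, 29, 1–17.

[12] Faraut, J. and Harzallah, K., 1974, Distances hilbertiennes invariantes sur un espace homogène. *Annales de l'Institut Fourier*, 24(3), 171–217.

[13] Indyk, P. and Naor, A., 2007, Nearest-neighbor-preserving embeddings. *ACM Transactions on Algorithms*, 3(3), article 31.

[14] Lasry, J.-M. and Lions, P.-L., 1986, A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55, 257–266.
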